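# A Short Proof of the Hall–Marron Limit Theorems for Least-Squares Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $h_0$, $\hat h_0$ and $\hat h_c$ minimise, respectively, the mean integrated square error, the integrated square error and the least-squares cross-validation score of a univariate kernel density estimator. Hall and Marron obtained normal limits for $\hat h_0-h_0$ and $\hat h_c-\hat h_0$, and chi-squared limits for the corresponding excess errors. We give a short, self-contained proof. All uniformity in the window, including consistency of the minimisers over $(0,\infty)$, comes from one variance bound and the fundamental theorem of calculus. The kernel is assumed symmetric, compactly supported, Lipschitz and of second order, and the density bounded with a bounded, square-integrable second derivative. These conditions are weaker than the original ones.

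## 1. Introduction

Suppose $X, X_1,\dots,X_n$ are independent real random variables with density $f$. For a function $W$ and a window $h>0$ write $W_h(x)=h^{-1}W(x/h)$. The estimator of $f$ with kernel $K$ is

$$f_n(x|h)=n^{-1}\sum_{i=1}^n K_h(x-X_i).$$

Its integrated square error and mean integrated square error are

$$\Delta(h)=\int\{f_n(x|h)-f(x)\}^2\,dx,\qquad M(h)=E\Delta(h).$$

Neither is observable. Rudemo [13] and Bowman [1] proposed minimising instead

$$CV(h)=\int f_n(x|h)^2\,dx-\frac{2}{n(n-1)}\sum_{i\ne j}K_h(X_i-X_j).$$

Let $h_0$, $\hat h_0$ and $\hat h_c$ be minimisers of $M$, $\Delta$ and $CV$ over all $h>0$. For a smooth, compactly supported second-order kernel and a twice differentiable density, subject to conditions recalled in Sect. 2, Hall and Marron [6] proved that $n^{3/10}(\hat h_0-h_0)$ and $n^{3/10}(\hat h_c-\hat h_0)$ are asymptotically normal. They also proved that $n\{\Delta(h_0)-\Delta(\hat h_0)\}$ and $n\{\Delta(\hat h_c)-\Delta(\hat h_0)\}$ converge to multiples of $\chi^2_1$.

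Their argument expands the equations $\Delta'(\hat h_0)=0$ and $CV'(\hat h_c)=0$. It must therefore control random derivatives at random windows, and most of the labour goes into this. Moments of every order are bounded for increments of the derivatives, the range of windows is discretised, and a preliminary rate is derived from a consistency result based on earlier work. The chi-squared limits need a further uniform estimate for second derivatives.

We compare values of the criteria instead. An increment of a criterion is an integral of its derivative, and the expectation of such an integral involves only one window at a time. With a suitable weight in the integral, a pointwise variance bound thus becomes a bound holding for all windows at once. One weight gives consistency, and a second gives a quadratic expansion from which both theorems are read off. The only limit theorem we quote is the standard one for martingales.

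We end with the relation to earlier work. First-order optimality of $\hat h_c$ is due to Hall [3] and Stone [15], the latter under far weaker conditions on $f$ than ours. Nolan and Pollard [10] treated it by U-process methods. Limit theorems related to those of [6] were given by Rice [12] for regression and by Scott and Terrell [14] for densities. Mammen, Martínez-Miranda, Nielsen and Sperlich [9] extended the normal limit to a wider class of selectors and kernels, including the Epanechnikov kernel.

Our tools are also classical. The decomposition into linear and degenerate parts is Hoeffding's [7], and its treatment by martingales follows Hall [4] and [6]. Locating a minimiser from a quadratic expansion is standard in M-estimation (Pollard [11]; van der Vaart [16, Theorem 5.23]), and Maillard [8] has noted the analogy with [6]. Inequality (2.4) is a weighted form of the one-dimensional Sobolev inequality. Its local use resembles the usual verification of differentiability in quadratic mean [16, Lemma 7.6]. The contribution here is the observation that this inequality can replace all the uniform estimates of [6].

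## 2. Results

We assume the following throughout.

(2.1) $K$ is symmetric, compactly supported and Lipschitz on $\mathbb R$, with $\int K=1$ and $\int z^2K(z)\,dz=2k\neq0$.

(2.2) $f$ is bounded and twice differentiable, and $f''$ is bounded and square integrable.

The kernel may take negative values. In [6], $K'$ is Hölder continuous, and for the chi-squared limits so is $K''$. There $f$ is bounded, $f'$ and $f''$ are bounded and integrable, and $f''$ is uniformly continuous. The assumptions of [6] thus imply (2.1) and (2.2).

Put $c_1=\int K^2$ and $c_2=k^2\int(f'')^2>0$. The function $m(t)=c_1t^{-1}+c_2t^4$ has its unique minimum on $(0,\infty)$ at $c_0=(c_1/4c_2)^{1/5}$. Set $c_3=m''(c_0)$ and $J(z)=K(z)+zK'(z)$, where $K'$ is taken to be zero at points of non-differentiability. Let $(N_0,N_c)$ be a centred normal pair such that, for all real $\lambda,\mu$,

$$\operatorname{var}(\lambda N_0+\mu N_c)=(2/c_0)^3\int f^2\int(\lambda K*J-\mu J)^2+(4kc_0)^2(\lambda-\mu)^2\operatorname{var}f''(X).\tag{2.3}$$

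The variances $\sigma_0^2=\operatorname{var}N_0$ and $\sigma_c^2=\operatorname{var}N_c$ are those of [6]. Indeed, with $L(z)=-zK'(z)$ we have $J=K-L$ and $\int KL=\frac12\int K^2$, so that $\int J^2=\int L^2$.

Define $D=\Delta-M$ and $\delta=CV-\Delta+\int f^2$. Each of our three windows minimises a function

$$Q=M+Z,\qquad Z=0,\quad D\quad\text{or}\quad D+\delta,$$

and we treat the three cases together. We shall see that the minimum is attained with probability tending to one. Let $\hat h$ be any measurable choice of minimiser, defined arbitrarily if there is none. The letter $C$ denotes constants not depending on $n$ or $h$.

The main argument is given here. It uses three lemmas, proved independently of it in Sect. 3, and the following inequality. Let $G$ be locally absolutely continuous on an interval $I$ containing $x_0$. Let $w>0$ be nonincreasing to the left of $x_0$ and nondecreasing to the right. Then

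$$|G(x)-G(x_0)|\le w(x)\int_I\frac{|G'(y)|}{w(y)}\,dy\qquad\text{for all }x\in I,\tag{2.4}$$

because $w(y)\le w(x)$ when $y$ lies between $x_0$ and $x$.

We begin with consistency. Put $b=n^{-1/5}$ and

$$w(h)=\begin{cases}(nh)^{-1},&0<h\le b,\\ h^4,&b\le h\le1,\\ 1,&h\ge1,\end{cases}\qquad\qquad s(h)=n^{-1}h^{-1/2}+n^{-1/2}\min(h^2,h^{-1/2}).$$

By Lemma 3.2, $Z$ is locally absolutely continuous and $E|hZ'(h)|\le Cs(h)$ for every $h>0$. Hence

$$E\int_0^\infty\frac{|Z'|}{w}\le C\Big\{\int_0^b h^{-1/2}dh+n^{-1/2}\int_b^1h^{-3}dh+n^{-1/2}\int_1^\infty h^{-3/2}dh\Big\}=O(n^{-1/10}).$$

Lemma 3.1 gives $w\le CM$ for large $n$. So (2.4), with $x_0=b$, yields

$$|Z(h)-Z(b)|\le\eta M(h)\quad\text{for all }h>0,\qquad\text{where }\eta=O_p(n^{-1/10}).$$

On the event $\eta\le\frac12$, every $h$ with $Q(h)\le Q(c_0b)$ therefore satisfies

$$M(h)\le\frac{1+\eta}{1-\eta}\,M(c_0b).\tag{2.5}$$

By Lemma 3.1 again, $n^{4/5}M(tb)\to m(t)$ locally uniformly in $t>0$. Thus (2.5) forces $w(h)\le Cn^{-4/5}$, which for large $n$ confines $h/b$ to a fixed compact subset of $(0,\infty)$. The continuous function $Q$ then attains its minimum, and (2.5) gives $m(\hat h/b)\le m(c_0)+o_p(1)$. Consequently $\hat h/b\xrightarrow{p}c_0$. The case $Z=0$ shows that $h_0\sim c_0n^{-1/5}$, and so in all cases $\hat h/h_0\xrightarrow{p}1$.

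We turn to the local expansion. Set $\zeta=n^{7/10}Z'(h_0)$, which is $O_p(1)$ because $s(h_0)/h_0=O(n^{-7/10})$. Put $r_n=n^{3/10}h_0$, so that $r_n\to\infty$, and define

$$G(u)=n\{Z(h_0+n^{-3/10}u)-Z(h_0)\}-\zeta u,\qquad |u|\le r_n/2 .$$

The second part of Lemma 3.2 shows that

$$E|G'(u)|=n^{7/10}E|Z'(h_0+n^{-3/10}u)-Z'(h_0)|\le C\,\epsilon(1+u/r_n),$$

where $\epsilon$ is a fixed bounded function and $\epsilon(t)\to0$ as $t\to1$. Apply (2.4) with $x_0=0$ and weight $1+u^2$. By dominated convergence,

$$E\sup_{|u|\le r_n/2}\frac{|G(u)|}{1+u^2}\le C\int_{-r_n/2}^{r_n/2}\frac{\epsilon(1+u/r_n)}{1+u^2}\,du\to0.\tag{2.6}$$

Now let $h$ be any random window with $h/h_0\xrightarrow{p}1$, and put $u=n^{3/10}(h-h_0)$. Since $M'(h_0)=0$, Taylor's theorem and Lemma 3.1 give $n\{M(h)-M(h_0)\}=\{\frac12c_3+o_p(1)\}u^2$. Together with (2.6), this gives

$$n\{Q(h)-Q(h_0)\}=\tfrac12c_3u^2+\zeta u+o_p(1)(1+u^2).$$

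Write $v=u+\zeta/c_3$. As $\zeta=O_p(1)$, completing the square yields

$$n\{Q(h)-Q(h_0)\}=\tfrac12c_3v^2-\frac{\zeta^2}{2c_3}+o_p(1)(1+v^2).\tag{2.7}$$

Use (2.7) at $\hat h$, where $v=\hat v$ say, and at $\tilde h=h_0-n^{-3/10}\zeta/c_3$, where $v=0$. With probability tending to one, $\tilde h>0$ and $Q(\hat h)\le Q(\tilde h)$. Hence $\frac12c_3\hat v^2\le o_p(1)(1+\hat v^2)$, and so $\hat v\xrightarrow{p}0$.

Let $\zeta_0=n^{7/10}D'(h_0)$ and $\zeta_c=n^{7/10}\delta'(h_0)$. Taking $Z=D$, then $Z=D+\delta$, and subtracting, we obtain

$$n^{3/10}(\hat h_0-h_0)=-\zeta_0/c_3+o_p(1),\qquad n^{3/10}(\hat h_c-\hat h_0)=-\zeta_c/c_3+o_p(1).\tag{2.8}$$

Lemma 3.3 states that $(\zeta_0,\zeta_c)\xrightarrow{\mathscr D}(N_0,N_c)$. Since the limit law is symmetric, we have proved the first theorem.

**Theorem 2.1.** *Assume (2.1) and (2.2). Then*

$$n^{3/10}(\hat h_0-h_0,\ \hat h_c-\hat h_0)\xrightarrow{\mathscr D}c_3^{-1}(N_0,N_c).$$

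*In particular, the coordinates have limits $N(0,\sigma_0^2c_3^{-2})$ and $N(0,\sigma_c^2c_3^{-2})$.*

The excess errors need no new estimate. Take $Q=\Delta$ in (2.7), and let $h$ be $h_0$ or $\hat h_c$. By (2.8), $v=n^{3/10}(h-\hat h_0)+o_p(1)=O_p(1)$. Subtracting the same expansion at $\hat h_0$ leaves

$$n\{\Delta(h)-\Delta(\hat h_0)\}=\tfrac12c_3\{n^{3/10}(h-\hat h_0)\}^2+o_p(1).$$

With Theorem 2.1, this proves the second theorem.

**Theorem 2.2.** *Assume (2.1) and (2.2). Then*

$$n\big(\Delta(h_0)-\Delta(\hat h_0),\ \Delta(\hat h_c)-\Delta(\hat h_0)\big)\xrightarrow{\mathscr D}\tfrac12c_3^{-1}(N_0^2,N_c^2).$$

*In particular, the coordinates have limits $\frac12\sigma_0^2c_3^{-1}\chi_1^2$ and $\frac12\sigma_c^2c_3^{-1}\chi_1^2$.*

### Remarks

*2.1. What Has Been Removed.* Lemmas 3.1, 3.2, 3.3 and 3.6 of [6], and the consistency result on which they draw, are replaced by Lemma 3.2 below and two applications of (2.4). We never bound $Z'$ uniformly, and we never use $Z''$. This is why a Lipschitz kernel suffices for both theorems.

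*2.2. Comparison of $h_0$ and $\hat h_c$.* Let $\phi$ be the Fourier transform of $K$. The transform of $\lambda K*J-\mu J$ is $-y\phi'(y)\{\lambda\phi(y)-\mu\}$. Since $\phi'(y)\ne0$ for small $y>0$, it vanishes identically only if $\lambda=\mu=0$. So $(N_0,N_c)$ is nondegenerate, and Theorem 2.2 recovers the conclusion of [6] that

$$P\{\Delta(\hat h_c)<\Delta(h_0)\}\to P(|N_c|<|N_0|)\in(0,1).$$

*2.3. Other Dimensions and Orders.* The theorems of [6], like ours, are stated and proved for univariate data and second-order kernels. Remarks there indicate versions for dimension $p$ and order $t$. The corresponding choices in our argument would be $b=n^{-1/(2t+p)}$ and

$$w(h)=\max\{(nh^p)^{-1},\min(h^{2t},1)\},\qquad s(h)=n^{-1}h^{-p/2}+n^{-1/2}\min(h^t,h^{-p/2}),$$

with local scale $b^{1+p/2}$. We do not write out those versions.

## 3. Lemmas

Conditions (2.1) and (2.2) remain in force. The first lemma is deterministic.

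**Lemma 3.1.** *The function $M$ is twice continuously differentiable on $(0,\infty)$, and*

$$n^{4/5}M(tb)\to m(t),\qquad n^{2/5}M''(tb)\to m''(t)$$

*locally uniformly in $t>0$. Moreover, for all large $n$, $w(h)\le CM(h)$ for all $h>0$.*

*Proof.* Let $\phi$ and $\hat f$ be the Fourier transforms of $K$ and $f$. Put $\psi=(1-\phi)^2$ and $\nu(dy)=(2\pi)^{-1}|\hat f(y)|^2dy$, so that $\int d\nu=\int f^2$ and $\int y^4\,d\nu=\int(f'')^2$. Splitting $M$ into variance and squared bias, and using Parseval's identity, we get

$$M(h)=\frac{c_1}{nh}-\frac{A(h)}n+B(h),\qquad A(h)=\int\phi(hy)^2\,\nu(dy),\qquad B(h)=\int\psi(hy)\,\nu(dy).$$

The function $\phi$ is real, even and analytic, each of its derivatives is bounded, and $1-\phi(y)\sim ky^2$ at zero. Hence $\psi(y)/y^4$ and $\psi''(y)/y^2$ are bounded, with limits $k^2$ and $12k^2$ at zero. By dominated convergence, $A$ and $B$ are twice continuously differentiable, $A$ and $A''$ are bounded, and

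$$B(h)\sim c_2h^4,\qquad B''(h)\sim12c_2h^2\qquad(h\to0).$$

The two stated limits follow.

For each $h>0$ we have $B(h)>0$, since $\psi(hy)$ and $|\hat f(y)|$ are positive for small $y\neq0$. Also $B(h)\to\int f^2$ as $h\to\infty$, by the Riemann–Lebesgue lemma. Therefore $B(h)\ge C^{-1}\min(h^4,1)$, and $c_1(nh)^{-1}+B(h)\ge C^{-1}w(h)$. The remaining term $A(h)/n$ is uniformly negligible, because $w\ge n^{-4/5}$. ∎

For the other two lemmas we need some notation. If $W$ is bounded, symmetric and compactly supported, put

$$\widetilde W_h(x,y)=W_h(x-y)-(W_h*f)(x)-(W_h*f)(y)+E(W_h*f)(X),$$

$$U_h(W)=\binom n2^{-1}\sum_{j<i}\widetilde W_h(X_i,X_j),\qquad S_h(W)=n^{-1}\sum_i\{(W_h*f)(X_i)-E(W_h*f)(X)\}.$$

Both statistics are linear in $W$. The summands of $U_h(W)$ are uncorrelated, since $E\widetilde W_h(x,X)=0$ for each $x$. Write $\mathcal V$ for the class of such $W$ with $\int W=0$. Integration by parts shows that $J$ and $K*J$ belong to $\mathcal V$, and that

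$$\int z^2J(z)\,dz=\int z^2(K*J)(z)\,dz=-4k.\tag{3.1}$$

**Lemma 3.2.** *Let $Z$ be a fixed linear combination of $D$ and $\delta$. Then $Z$ is locally absolutely continuous on $(0,\infty)$. With the version of $Z'$ given by (3.2) below, for all $n\ge2$, $h>0$ and $\frac12\le t\le\frac32$,*

$$E|hZ'(h)|\le Cs(h),\qquad hE|Z'(th)-Z'(h)|\le\epsilon(t)s(h).$$

*Here $\epsilon$ is bounded, does not depend on $n$ or $h$, and tends to zero as $t\to1$.*

*Proof.* The average of $W_h(X_i-X_j)$ over $i\neq j$ differs from its mean by $U_h(W)+2S_h(W)$. Also

$$\int f_n^2=\frac{c_1}{nh}+n^{-2}\sum_{i\ne j}(K*K)_h(X_i-X_j),\qquad\int f_nf=n^{-1}\sum_i(K_h*f)(X_i).$$

Since $D$ and $\delta$ have mean zero, it follows with $\theta=1-n^{-1}$ that

$$D(h)=\theta\{U_h(K*K)+2S_h(K*K)\}-2S_h(K),\qquad\delta(h)=-2\{U_h(K)+S_h(K)\}.$$

For each $x$, the functions $K_h(x)$ and $(K*K)_h(x)$ are locally Lipschitz in $h$. Their derivatives are $-h^{-1}J_h(x)$ and $-2h^{-1}(K*J)_h(x)$ for almost all $h$. By Fubini's theorem, $D$ and $\delta$ are indefinite integrals of the functions $D'$ and $\delta'$ defined by

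$$\begin{aligned}hD'(h)&=-2\theta\{U_h(K*J)+2S_h(K*J)\}+2S_h(J),\\ h\delta'(h)&=2\{U_h(J)+S_h(J)\}.\end{aligned}\tag{3.2}$$

We claim that for all $V\in\mathcal V$ supported in a given bounded interval,

$$EU_h(V)^2+ES_h(V)^2\le Cs(h)^2\int V^2.\tag{3.3}$$

First, $\widetilde V_h(X_1,X_2)$ is an orthogonal projection of $V_h(X_1-X_2)$, so

$$EU_h(V)^2\le\binom n2^{-1}EV_h(X_1-X_2)^2\le Cn^{-2}h^{-1}\int V^2.$$

Second, $ES_h(V)^2\le n^{-1}\sup|V_h*f|^2$. The Cauchy–Schwarz inequality bounds $|V_h*f|^2$ by $h^{-1}\int V^2\int f^2$. Since $\int V=\int zV=0$, we also have

$$(V_h*f)(x)=\int V(z)\{f(x-hz)-f(x)+hzf'(x)\}\,dz,\tag{3.4}$$

which bounds $|V_h*f|^2$ by $Ch^4\int V^2$. This proves (3.3).

By (3.2), $hZ'(h)$ is a combination, with bounded coefficients, of four terms $T_h(V)$, where $T$ is $U$ or $S$ and $V$ is $J$ or $K*J$. So (3.3) gives the first inequality. Since $V_{th}=(V_t)_h$, the difference $h\{Z'(th)-Z'(h)\}$ is the same combination of the terms $T_h(t^{-1}V_t-V)$. Now $t^{-1}V_t-V$ belongs to $\mathcal V$. Its $L^2$ norm is bounded for $\frac12\le t\le\frac32$ and tends to zero as $t\to1$, because dilation is continuous in $L^2$. So (3.3) gives the second inequality too. ∎

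**Lemma 3.3.** *If $h\sim c_0n^{-1/5}$ is nonrandom, then $n^{7/10}(D'(h),\delta'(h))\xrightarrow{\mathscr D}(N_0,N_c)$.*

*Proof.* We use the martingale central limit theorem in the following form (Brown [2]; Hall and Heyde [5, Corollary 3.1]). For each $n$, let $Y_1,\dots,Y_n$ be martingale differences for the $\sigma$-fields $\mathscr F_i=\sigma(X_1,\dots,X_i)$, and put $q_i=E(Y_i^2|\mathscr F_{i-1})$. If $\sum EY_i^4\to0$ and $\sum q_i\xrightarrow{p}\tau^2$, a constant, then $\sum Y_i\xrightarrow{\mathscr D}N(0,\tau^2)$.

Fix $\lambda$ and $\mu$. By (3.3) we may replace $\theta$ by $1$ in (3.2), obtaining

$$n^{9/10}h\{\lambda D'(h)+\mu\delta'(h)\}=n^{9/10}\{U_h(V)+S_h(W)\}+o_p(1),$$

where $V=-2(\lambda K*J-\mu J)$ and $W=2(\lambda+\mu)J-4\lambda K*J$. The main term is the martingale sum $\sum Y_i$, with

$$Y_i=a(X_i)+\sum_{j<i}H(X_i,X_j),$$

$$a=n^{-1/10}\{W_h*f-E(W_h*f)(X)\},\qquad H=n^{9/10}\binom n2^{-1}\widetilde V_h.$$

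By (3.4) and the boundedness of $V$ and $f$,

$$|a|\le Cn^{-1/2},\qquad|H|\le Cn^{-9/10},\qquad\sup_xE|H(x,X)|\le Cn^{-11/10}.\tag{3.5}$$

We first find the variance. By (3.1), (3.4) and dominated convergence, $h^{-2}W_h*f\to4k(\lambda-\mu)f''$ boundedly and pointwise. The density $g$ of $X_1-X_2$ is bounded and continuous with $g(0)=\int f^2$, and $V_h*f$ is uniformly bounded. Thus

$$hE\widetilde V_h(X_1,X_2)^2=\int V(z)^2g(hz)\,dz+O(h)\to\int V^2\int f^2.$$

It follows that

$$\sum Eq_i=nEa(X)^2+\binom n2EH(X_1,X_2)^2\to\tau^2,$$

$$\tau^2=16k^2c_0^4(\lambda-\mu)^2\operatorname{var}f''(X)+2c_0^{-1}\int V^2\int f^2.$$

This is $c_0^2$ times the right side of (2.3).

Given $X_i$, the variables $H(X_i,X_j)$, $j<i$, are independent and centred. So by (3.5),

$$EY_i^4\le C\Big[\sup a^4+n\sup_xEH(x,X)^4+\big\{n\sup_xEH(x,X)^2\big\}^2\Big]\le Cn^{-2},$$

and $\sum EY_i^4\to0$.

Finally, put $\Gamma(x,y)=E\{H(X,x)H(X,y)\}$ and $\gamma(x)=2E\{a(X)H(X,x)\}+\Gamma(x,x)$. Then

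$$q_i=Ea(X)^2+\sum_{j<i}\gamma(X_j)+2\sum_{l<j<i}\Gamma(X_j,X_l).$$

The summands are uncorrelated, because $E\Gamma(x,X)=0$. From (3.5),

$$|\gamma|\le Cn^{-8/5},\qquad|\Gamma|\le Cn^{-2},\qquad E|\Gamma(X_1,X_2)|\le Cn^{-11/5}.$$

Hence $\operatorname{var}q_i\le C(n\cdot n^{-16/5}+n^2\cdot n^{-21/5})\le Cn^{-11/5}$. The standard deviation of $\sum q_i$ is therefore $O(n^{-1/10})$, and $\sum q_i\xrightarrow{p}\tau^2$.

Thus $\sum Y_i\xrightarrow{\mathscr D}N(0,\tau^2)$. Dividing by $n^{1/5}h\to c_0$ and applying the Cramér–Wold device completes the proof. ∎
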